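# Sufficient Richness Under a Bound on the Controllability Index: At Most Half Can Be Saved

Claude

*Autonomous unpublished manuscript*

**Abstract.** To persistently excite the state of every stable, reachable linear system with $n$ states and $m$ inputs, it suffices that a stack of $n$ shifts (or derivatives) of the input span all $nm$ directions. For one such system, $n$ directions are necessary. We study the stable systems whose controllability index is at most $\nu$, where $\nu\le n\le m\nu$, in both discrete and continuous time. We prove that a bounded input exciting all of them must span at least $m(n+\nu)/2$ directions in every sufficiently long window. In particular, a multisine needs at least that many spectral lines. We also construct multisines that excite the whole class with at most $m(n/2+\nu+1)$ lines. When $n=m\nu$, the class is open and dense among stable systems. The lower bound then equals $n(m+1)/2$, the midpoint between $n$ and $nm$, and it is attained exactly for even $\nu$ and within $m$ for odd $\nu$. Corresponding bounds are given for the state-input pair and for the length of finite experiments.

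**Index Terms.** Persistent excitation, sufficient richness, controllability index, multisine inputs, lower bounds.

## I. Introduction

How many sinusoids an input must contain is a classical question in adaptive control and identification [1]–[3]. Parameter convergence rests on persistent excitation (PE) of a regressor, and an input producing this property is called sufficiently rich (SR). For a stable, reachable single-input system of order $n$, the state is PE exactly when a multisine input has at least $n$ spectral lines. With several inputs, the answer depends on what is known about the plant. We review the available results for infinite and for finite data.

*1) Infinite data:* PE of a stack of $n$ shifts of the input is a classical sufficient condition for PE of the state [4], [5]. Borghesi, Baroncini, Carnevale, Bosso, and Notarstefano [6] treated shifts and derivatives in one framework and added a necessary condition. For the state, their conditions require $nm$ directions (sufficient) and $n$ directions (necessary). For the state-input pair, the numbers are $(n+1)m$ and $n+m$. They argue through examples that an improvement needs more knowledge of the plant. Their examples also refute a conjecture of Markovsky, Prieto-Araujo, and Dörfler [7], which would have reduced $(n+1)m$ to $(\nu+1)m$ when the controllability index is $\nu$. This leaves open how much knowledge of $\nu$ does save.

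*2) Finite data:* For the fundamental lemma [8], Shakouri, van Waarde, and Camlibel [9] proved that the sufficient condition is also necessary if the input must work for all controllable systems. It can be weakened when the minimal polynomial of the state matrix has low degree [10], or replaced by an online design [11]. The recent work [12] allows general prior knowledge. It gives a rank test to be checked for each admissible plant, shows by example that some open sets of multi-input plants admit shorter experiments, and shows that a norm bound on the input matrix does not help. Minimal lengths for robust stabilization of all controllable plants are found in [13]. To our knowledge, the least richness required under a bound on the controllability index has not been studied.

*Contribution:* We consider one bounded input that must be SR for all stable plants with $n$ states, $m$ inputs, and controllability index at most $\nu$. The numbers below refer to the state regressor.

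**(i)** We prove that the stack of $n$ shifts (or derivatives) of such an input spans at least $m(n+\nu)/2$ directions in every sufficiently long window. Hence knowledge of the index never saves more than half of the $nm$ directions. This is the main result. It rests on an exact description of the SR inputs and on a rank inequality for polynomial matrices.

**(ii)** We give two multisine designs showing that the factor one half is sharp as $\nu/n\to0$. The lower bound is attained when $m=2$, and when $n=m\nu$ with $\nu$ even. In the latter case the class is open and dense among stable plants, and the optimum lies exactly halfway between the two conditions of [6].

For general $(n,m,\nu)$, a gap remains between our bounds.

Section II sets up the problem, Section III states the results, and Section IV gives examples. Proofs are collected in the Appendix.

*Notation:* We write $a_+=\max(a,0)$, and $\lceil a\rceil_2$ for the least even integer not smaller than $a$. "Stable" means Schur in discrete time and Hurwitz in continuous time. The degree of a polynomial vector is the largest degree of its entries. "Generic" means outside a proper algebraic subset.

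## II. Preliminaries and Problem Setup

### A. Preliminaries

Signals are bounded sequences on $\mathbb N$, or smooth functions on $\mathbb R_{\ge0}$ that are bounded together with each derivative. The operator $\partial$ is the forward shift in the first case and the derivative in the second. We set
$$H^k(u)=(u,\partial u,\dots,\partial^{k-1}u).$$
Up to ordering and a time translation, this is the stack $\mathrm Q^k(u)$ or $\mathrm D^k(u)$ of [6].

A *multisine* is a real signal of the form $\sum_\lambda c_\lambda\lambda^t$ with $|\lambda|=1$ (discrete time) or $\sum_\lambda c_\lambda e^{\lambda t}$ with $\lambda$ imaginary (continuous time). The sum is finite and $c_\lambda\in\mathbb C^m\setminus\{0\}$. The numbers $\lambda$ are its *spectral lines*. A sinusoid contributes two lines and a constant contributes one.

For a row $\eta=(\eta_1,\dots,\eta_m)$ of polynomials, define
$$r_k(\eta)=\dim\operatorname{span}\{z^i\eta_l:\ 0\le i<k,\ 1\le l\le m\}.$$
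This is the rank of a generalized Sylvester matrix [14]. We use two standard facts on polynomial vectors [15], [16].

- **(F1)** Every module of polynomial vectors has a *reduced* basis $R_l$, meaning one whose leading coefficient vectors are independent. If $\rho_l=\deg R_l$, then $\deg\sum_l a_lR_l=\max_l(\deg a_l+\rho_l)$. Thus the elements of degree less than $k$ form a space of dimension $\sum_l(k-\rho_l)_+$.
- **(F2)** If a row of degree $D$ has coprime entries, the degrees of a reduced basis of its kernel add up to $D$.

### B. Persistent Excitation and Spanned Directions

**Definition 1.** For a signal $w$, let $\delta(w)$ be the largest $r$ for which there are $T,\alpha>0$ such that, for every $t\ge0$, the Gramian
$$\sum_{\tau=t}^{t+T}w_\tau w_\tau^\top\qquad\Big(\text{resp. }\int_t^{t+T}w(\tau)w(\tau)^\top d\tau\Big)$$
has at least $r$ eigenvalues not smaller than $\alpha$. The signal is PE if $\delta(w)$ equals its number of components. □

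**Remark 1.** In [6], $w$ is partially PE of degree $r$ if $Pw$ is PE for some fixed matrix $P$ with $r$ rows. Definition 1 lets the excited subspace depend on the window. For multisines, $\delta(w)$ equals the largest degree of partial PE, since both equal the rank of the time-averaged covariance. This rank is at most the number of spectral lines. Section IV-C shows that the distinction matters for other signals. □

A *limit signal* of $w$ is a locally uniform limit of translates $w(\cdot+t_k)$ with $t_k\to\infty$. It is bounded and defined on the whole time axis. By the Arzelà–Ascoli theorem, every such sequence of translates has a convergent subsequence. In continuous time, all derivatives converge as well.

**Lemma 1.** $\delta(w)$ is the minimum, over the limit signals $\bar w$ of $w$, of the dimension spanned by the values of $\bar w$. □

See Appendix A for the proof.

### C. Problem Statement

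Fix positive integers with $\nu\le n\le m\nu$. Let $\mathbb L_\nu$ be the class of systems
$$\partial x=Ax+Bu,\qquad A\in\mathbb R^{n\times n}\text{ stable},\quad B\in\mathbb R^{n\times m},$$
such that
$$\operatorname{rank}\,[B\ \ AB\ \cdots\ A^{\nu-1}B]=n.$$
A parameter $\epsilon\in\{0,1\}$ selects the regressor, which is $x$ for $\epsilon=0$ and $(x,u)$ for $\epsilon=1$. An input is *SR for $\mathbb L_\nu$* if the regressor is PE for every system in $\mathbb L_\nu$ and every initial state. We want to estimate
$$N=\min\{\delta(H^{n+\epsilon}(u)):\ u\text{ is SR for }\mathbb L_\nu\}.$$
The conditions of [6] give $n+\epsilon m\le N\le(n+\epsilon)m$.

## III. Main Results

### A. An Exact Test

Eliminating the state turns each linear functional of the regressor into a polynomial filter of the input, as in [5] and [12, Thm. 9]. Our first result identifies the filters that occur in $\mathbb L_\nu$.

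**Definition 2.** A nonzero real polynomial row $\eta$ is a *test row* if
$$\deg\eta+1-\epsilon\le\min\{n,\ r_\nu(\eta)\}.\tag{1}$$
□

**Theorem 1 (Characterization).** An input $u$ is SR for $\mathbb L_\nu$ if and only if the scalar signal $\eta(\partial)u$ is PE for every test row $\eta$. □

The proof is given in Appendix B.

**Remark 2.** Since $r_\nu(\eta)\ge\nu$, every nonzero row of degree less than $\nu+\epsilon$ is a test row. So PE of $H^{\nu+\epsilon}(u)$ is necessary for the class $\mathbb L_\nu$, although [6] shows that it is not necessary for an individual plant. For $\nu=n$, Theorem 1 is the infinite-horizon analogue of [9]. □

### B. The Lower Bound

An input that spans few directions is annihilated, in the limit, by many polynomial rows. We must show that one of them has large Sylvester rank.

Let $S_e$ be the space of complex polynomials of degree at most $e$, regarded as binary forms of degree $e$. Thus zeros and common divisors are taken on $\mathbb P^1=\mathbb C\cup\{\infty\}$, and the value at $\infty$ is the coefficient of $z^e$.

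**Lemma 2.** Let $R$ be a $j\times m$ matrix whose row $R_l$ has entries in $S_{\rho_l}$, where $\rho_1\le\dots\le\rho_j\le D$. Assume that $R$ has rank $j$ at some point of $\mathbb P^1$ and rank at least $j-1$ at every point. Define
$$\mathcal M=\sum_{l=1}^jS_{D-\rho_l}R_l,\qquad s=\max_{\eta\in\mathcal M}r_\nu(\eta),$$
and let $\sigma_l=D+1-\rho_l$ for $l\le j$, with $\sigma_{j+1}=0$. If $s\le D$ and $s<j\nu$, then for some $l\in\{1,\dots,j\}$,
$$\sigma_l+\sigma_{l+1}\le s+1-l\nu.\tag{2}$$
□

The proof is given in Appendix C.

**Theorem 2 (Necessary richness).** In discrete and in continuous time, every input that is SR for $\mathbb L_\nu$ satisfies
$$\delta(H^{n+\epsilon}(u))\ \ge\ \frac{m(n+\nu)}2+\epsilon m.\tag{3}$$
In particular, an SR multisine has at least this many spectral lines. □

The proof is given in Appendix D. It has three steps.

1. The rows annihilating a limit signal of $u$ form a module. A basis of this module loses at most one rank at each point, because the equation $\partial w=\theta w$ has at most one independent scalar solution.
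2. By Theorem 1, the module contains no test row. Lemma 2 then bounds the degrees of the basis from below, two at a time.
3. An induction adds up these bounds and gives (3).

**Remark 3.** The rank hypothesis of Lemma 2 expresses that the data come from a single trajectory. It cannot be dropped. If $R=pI_2$ with $\deg p=D\ge\nu$, then $s=\nu$ and (2) fails. □

### C. Two Multisine Designs

We give each channel its own frequencies. Let $p_l$ be the monic polynomial whose roots are the spectral lines of $u_l$, and assume that $p_1,\dots,p_m$ are pairwise coprime.

**Theorem 3 (Sufficient richness).** Such a multisine is SR for $\mathbb L_\nu$ under either of the following conditions.

i) *Staircase:* $\deg p_l\ge\min(l\nu,n)+\epsilon$ for $l=1,\dots,m$.

ii) *Pencil:* the $p_l$ have a common degree $\rho\ge\lfloor n/2\rfloor+\nu+\epsilon$ and span a real vector space of dimension at most two. □

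The proof is given in Appendix E.

Condition ii) can be met for every even $\rho\ge\lfloor n/2\rfloor+\nu+\epsilon$. In discrete time, take $p_l=z^\rho+c_lz^{\rho/2}+1$ with distinct $c_l\in(-2,2)$. In continuous time, take $p_l=c_l+\prod_{i=1}^{\rho/2}(z^2+i)$ with small distinct real $c_l$.

### D. A Discussion of the Least Richness

**Corollary 1.** For all $\nu\le n\le m\nu$,
$$\frac{m(n+\nu)}2+\epsilon m\ \le\ N\ \le\ \min\Big\{\sum_{l=1}^m\big\lceil\min(l\nu,n)+\epsilon\big\rceil_2,\ \ m\big\lceil\lfloor n/2\rfloor+\nu+\epsilon\big\rceil_2\Big\}.\tag{4}$$
The same bounds hold for the least number of spectral lines of an SR multisine. Moreover:

i) If $n=m\nu$, then $0\le N-\frac{n(m+1)}2-\epsilon m\le m$. If also $\nu$ is even and $\epsilon=0$, then $N=n(m+1)/2$.

ii) If $m=2$, then $N=n+\nu+2\epsilon$.

iii) In all cases, $\dfrac12\le\dfrac{N}{(n+\epsilon)m}\le\dfrac12+\dfrac{\nu+2}n$. □

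When $n=m\nu$, a stable pair belongs to $\mathbb L_\nu$ unless the determinant of $[B\ \cdots\ A^{\nu-1}B]$ vanishes. Excluding this hypersurface already lowers the requirement to the midpoint of the gap in [6], up to the additive term in i). That term enters the construction only because real sinusoids supply spectral lines in pairs.

The bounds carry over to finite experiments.

**Corollary 2.** In discrete time, let $T^*$ be the least length of an input sequence for which
$$\operatorname{rank}\begin{bmatrix}x_0&\cdots&x_{T^*-1}\\u_0&\cdots&u_{T^*-1}\end{bmatrix}=n+m$$
for every system in $\mathbb L_\nu$ and every $x_0$. Then $T^*$ lies between the left side of (4) and $n$ plus its right side, both taken with $\epsilon=1$. In particular, for $n=m\nu$,
$$\frac{n(m+1)}2+m\ \le\ T^*\ \le\ \frac{n(m+3)}2+2m.$$
□

For comparison, the hypothesis of the fundamental lemma requires $nm+n+m$ samples. Both corollaries are proved in Appendix F.

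## IV. Examples

### A. Seven States, Three Inputs, Index Three

The examples of [6] have $n=7$, $m=3$, $\nu=3$, and $\epsilon=1$. Their necessary condition gives $10$ directions, the conjecture of [7] gives $12$, and their sufficient condition gives $24$. The true value is
$$N=19.$$
The upper bound follows from Theorem 3 i) applied to
$$u=\begin{bmatrix}\sin t+\sin2t\\1+\sin3t+\sin4t+\sin5t\\\sin6t+\sin7t+\sin8t+\sin9t\end{bmatrix},$$
which has $4+7+8$ spectral lines in both time domains. Theorem 2 gives $N\ge18$, and Appendix G excludes $18$.

### B. Fully Actuated Systems

Let $n=m=7$, $\nu=1$, and $\epsilon=0$ in discrete time, so that $\mathbb L_1$ consists of the stable plants with invertible $B$. Choose distinct $\omega_l\in(0,\pi/2)$ and set
$$u_l=\sin(\omega_lt)+\sin((\pi-\omega_l)t),\qquad l=1,\dots,7.$$
Then $p_l=z^4-2\cos(2\omega_l)z^2+1$, so Theorem 3 ii) applies. Two sinusoids per channel therefore excite every plant in the class. The input has $28$ lines, which is optimal by Theorem 2, whereas PE of $H^7(u)$ requires $49$.

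### C. The Excited Subspace Must Be Allowed to Move

Let $n=m=2$, $\nu=1$, and $\epsilon=0$ in discrete time. With $O(\alpha)$ the rotation by $\alpha$, take
$$u_t=O(\sqrt t)\,(1,\cos t)^\top.$$
Its limit signals have the form $O(\alpha)(1,\cos(t+\beta))^\top$, and every $\alpha$ occurs. Each is a rotated staircase signal, and the set of test rows is invariant under rotations. Hence no test row annihilates a limit signal, and $u$ is SR by Lemma 1 and Theorem 1. By (3), $\delta(H^2(u))\ge3$.

On the other hand, for every $\xi\in\mathbb R^2$, the row $(z-1)\xi^\top$ annihilates some limit signal. These rows form a plane in the four-dimensional space of rows of degree at most one, and this plane meets every three-dimensional subspace nontrivially. So $H^2(u)$ is not partially PE of degree $3$. For general nonstationary inputs, (3) therefore cannot be restated with a fixed matrix $P$.

## V. Conclusions

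A bound on the controllability index reduces the richness required of an input, but never by more than half. The factor is sharp as $\nu/n\to0$. We found the exact requirement for two inputs, and for the state regressor when $n=m\nu$ with $\nu$ even. For $n=m\nu$ in general, we found it within $m$. We have not determined $N$ for all $(n,m,\nu)$. It would be interesting to know whether the better of the two designs is always optimal up to rounding.

## VI. Appendix

### A. Proof of Lemma 1

If $\delta(w)\ge r$, the Gramian of any limit signal on $[0,T]$ is a limit of Gramians from Definition 1. It therefore has rank at least $r$.

If $\delta(w)<r$, then for each $k$ there is a window of length $2k$ whose Gramian has its $r$-th largest eigenvalue below $1/k$. Translate the midpoints to the origin and extract a limit signal. Eigenvalues do not increase when a window shrinks, so every Gramian of this limit has rank less than $r$. Its values thus span fewer than $r$ dimensions. ∎

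### B. Proof of Theorem 1

I) *Elimination of the state.*

Fix a system in $\mathbb L_\nu$. Every limit signal $\bar u$ of $u$ extends to a limit signal $(\bar x,\bar u)$ of $(x,u)$. Here $\bar x$ is the unique solution bounded on the whole time axis, so it does not depend on the initial state. By Lemma 1, the regressor fails to be PE exactly when
$$\bar y:=\zeta\bar x+\vartheta\bar u\equiv0$$
for some $\bar u$ and some nonzero row $(\zeta,\vartheta)$, with $\vartheta=0$ if $\epsilon=0$. Write
$$\zeta(zI-A)^{-1}B+\vartheta=\eta(z)/p(z),\tag{5}$$
where $p$ is monic and $\gcd(p,\eta_1,\dots,\eta_m)=1$. Reachability gives $\eta\ne0$.

The characteristic polynomial of $A$ factors as $p'p$ with both factors stable, and
$$p'(\partial)\big(p(\partial)\bar y-\eta(\partial)\bar u\big)=0.$$
A stable polynomial in $\partial$ is injective on signals bounded on the whole axis. Hence $p(\partial)\bar y=\eta(\partial)\bar u$, and $\bar y\equiv0$ if and only if $\eta(\partial)\bar u\equiv0$. By Lemma 1, it remains to show that the numerators in (5), over all of $\mathbb L_\nu$, are exactly the test rows.

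II) *Every numerator is a test row.*

Let $d=\deg p$. Then $d\le n$ and $\deg\eta+1-\epsilon\le d$.

We use the polynomial model of [17]. The state space is $\mathbb R[z]/(p)$, the map $A_0$ is multiplication by $z$, and the columns of $B_0$ are the classes of $\eta_1,\dots,\eta_m$. The output of a class $\xi$ is the coefficient of $z^{-1}$ in the expansion of $\xi/p$ at infinity. This is a minimal realization of the strictly proper part of $\eta/p$.

It is therefore a quotient of $(A,B)$ and has index at most $\nu$. Equivalently, the polynomials $z^i\eta_l$ with $i<\nu$ span $\mathbb R[z]/(p)$. So $r_\nu(\eta)\ge d$, and (1) holds.

III) *Every test row is a numerator.*

Let $\eta$ satisfy (1) and put $d=\deg\eta+1-\epsilon$. Choose $d$ independent polynomials among the $z^i\eta_l$ with $i<\nu$, and a point $a\in(-1,0)$ at which their Wronskian is nonzero. They form a basis modulo $p=(z-a)^d$. The model of step II is then a stable realization of $\eta/p$ of order $d$ and index at most $\nu$. It is empty if $d=0$.

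If $d<n$, we add one state while keeping the index at most $\nu$. Put $\tilde A=A_0-aI$. Since $d<m\nu$, there is a nontrivial relation
$$\sum_{i=0}^{\kappa}\tilde A^iB_0v_i=0,\qquad \kappa<\nu.$$
Take $\kappa$ minimal. Then $v_0$ and $\xi=\sum_{i\ge1}\tilde A^{i-1}B_0v_i$ are not both zero. Choose rows $b,c$ with $bv_0+c\xi\neq0$, and set
$$A_1=\begin{bmatrix}A_0&0\\c&a\end{bmatrix},\qquad B_1=\begin{bmatrix}B_0\\b\end{bmatrix}.$$
The vector $\sum_i(A_1-aI)^iB_1v_i$ equals $(0,\ bv_0+c\xi)$. Hence $(A_1,B_1)$ is stable, has index at most $\nu$, and has $(A_0,B_0)$ as a quotient. Repeating this step gives a system in $\mathbb L_\nu$ for which (5) holds. ∎

### C. Proof of Lemma 2

We work over $\mathbb C$ and use the following standard facts [18].

- A nonempty fiber of a morphism from an irreducible variety $X$ to a variety of dimension at most $y$ has dimension at least $\dim X-y$ at each of its points.
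- The generic rank of the differential of a morphism equals the dimension of its image.
- A closed cone of dimension at most $e$ meets the kernel of a suitable linear map to $\mathbb C^e$ only at the origin.

Step I is the usual dimension count for the zero set of a bilinear map, as in the study of geometric rank [19].

Let $W_k=S_{k-1}^m$. For $v\in W_k$, put
$$\phi(v)=\dim\mathcal Mv,\qquad K(v)=\{\eta\in\mathcal M:\eta v=0\}.$$
For an irreducible variety $X\subset W_k$, let $\phi(X)$ be the maximum of $\phi$ on $X$. This is also its generic value.

I) *The variety of kernel vectors.*

The number $r_\nu(\eta)$ is the rank of $v\mapsto\eta v$ on $W_\nu$. The pairs $(\eta,v)$ with $r_\nu(\eta)=s$ and $\eta v=0$ form a vector bundle $Z$ over an open subset of $\mathcal M$. So $Z$ is irreducible, of dimension $\dim\mathcal M+m\nu-s$.

Let $Y$ be the closure of its projection to $W_\nu$. This is an irreducible cone, and it is nonzero because $s<j\nu\le m\nu$. Each nonempty fiber of the projection is open in $K(v)$. Therefore
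$$\dim Y-\phi(Y)=m\nu-s.\tag{6}$$

Let $\mathcal N=\{\eta\in\mathcal M:\eta Y=0\}$. Some $j$ columns of $R$ have a nonzero minor, so the kernel of $R$ in $W_\nu$ has codimension at least $j\nu$. If $\mathcal N=\mathcal M$, then $Y$ lies in this kernel, and (6) gives $s\ge j\nu$. Hence $\mathcal N\ne\mathcal M$.

At a generic point $(\eta,v)$ of $Z$, we then have $\eta\in K(v)\setminus\mathcal N$ and $\mathcal N\subset K(v)$. So $\dim\mathcal M-\phi(Y)>\dim\mathcal N$. For every $k$ and every $v\in W_k$, it follows that
$$\phi(v)\le\phi(Y)\ \Longrightarrow\ K(v)\not\subset\mathcal N.\tag{7}$$

Let $\Gamma\subset\mathbb C\times\mathbb C^m$ be the Zariski closure of $\{(\theta,v(\theta)):\theta\in\mathbb C,\ v\in Y\}$. It is irreducible. Write its dimension as $y+1$, where $1\le y\le m$. Each fiber $\Gamma_\theta$ is a closed cone of dimension at most $y$.

A *family of order $k$* is an irreducible closed cone $X\subset W_k$ such that $\phi(X)\le\phi(Y)$ and the graph of each $v\in X$ lies in $\Gamma$. Its *rank* is the rank over $\mathbb C(z)$ of its tangent space at a generic point. The differential of $(\theta,v)\mapsto(\theta,v(\theta))$ shows that every family has rank at most $y$ and that $Y$ has rank $y$. Also, $\dim X$ is at most $k$ times the rank. Define
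$$\Delta(X)=\dim X-\phi(X)-(y-1)k,\qquad l=m-y+1.$$
By (6), $\Delta(Y)=l\nu-s$.

II) *Lowering the order.*

We claim that, for each family $X$ of order $k\ge2$, there is a family $X'$ of order $k-1$ with
$$\dim X'\ge\dim X-y,\qquad\Delta(X')\ge\Delta(X).\tag{8}$$

Let $E$ be the closed cone of all $v\in W_{k-1}$ with graph in $\Gamma$ and $\phi(v)\le\phi(X)$. Its irreducible components are families. If $\dim E>\dim X-y$, a component of top dimension satisfies (8). So assume $\dim E\le\dim X-y$.

In each component $X'$ of $E$, choose $v'$ with $\phi(v')=\phi(X')$. By (7), choose $\eta'\in K(v')\setminus\mathcal N$. The function $(\theta,\xi)\mapsto\eta'(\theta)\xi$ is not identically zero on $\Gamma$, so its zero set there has dimension at most $y$. Hence, for all but finitely many $\theta$,
$$\dim\{\xi\in\Gamma_\theta:\eta'(\theta)\xi=0\}\le y-1.\tag{9}$$
Fix a $\theta$ for which (9) holds for every component, and let
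$$F=\{v\in W_{k-1}:(z-\theta)v\in X\}.$$

Multiplication by $z-\theta$ does not change $\phi$, and the fibers of the closed set $\Gamma$ are cones. So $F\subset E$. Moreover, $F$ is isomorphic to the fiber over $0$ of the evaluation map $X\to\Gamma_\theta$, so $\dim F\ge\dim X-y$. Thus $\dim F=\dim E=\dim X-y$, and $F$ contains a component $X'$ of $E$ of this dimension. To obtain (8), it suffices to prove $\phi(X')<\phi(X)$.

Suppose that $\phi(X')=\phi(X)$. Take the pair $v',\eta'$ chosen for $X'$, and put $v^*=(z-\theta)v'\in X$. Then $\phi$ attains its maximum on $X$ at $v^*$, so it is constant on $X$ near $v^*$. We can therefore choose $\eta_v\in K(v)$ continuously for $v\in X$ near $v^*$, with $\eta_{v^*}=\eta'$.

By (9), there is a linear map $\pi:\mathbb C^m\to\mathbb C^{y-1}$ such that
$$\xi\in\Gamma_\theta,\quad\pi\xi=0,\quad\eta'(\theta)\xi=0\quad\Longrightarrow\quad\xi=0.$$
By compactness of the unit sphere, this implication still holds with $\eta_v$ in place of $\eta'$ when $v$ is close to $v^*$. Since $\eta_v(\theta)v(\theta)=0$, the $y-1$ equations $\pi v(\theta)=0$ force $v(\theta)=0$ on $X$ near $v^*$. Hence $\dim F\ge\dim X-(y-1)$, a contradiction. This proves (8).

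Start from $Y$ and apply (8) as long as $\dim X\ge(y-1)k+2$. This inequality implies $k\ge2$, because $\dim X\le yk$. Each new family satisfies $\dim X'\ge(y-1)(k-1)+1$, and so has rank $y$. We end with a family $X$ of some order $k\ge1$ and of rank $y$ such that
$$\dim X\le(y-1)k+1,\qquad\Delta(X)\ge l\nu-s.\tag{10}$$
In particular,
$$\phi(X)\le s+1-l\nu.\tag{11}$$
Since $\phi(X)\ge0$ and $s<j\nu$, we have $l\le j$. It remains to prove $\phi(X)\ge\sigma_l+\sigma_{l+1}$.

III) *Two rows bound $\phi(X)$ from below.*

Let $v$ be generic in $X$, with tangent space $\mathcal T$. The first $l$ rows of $R$ cannot all annihilate $X$. Otherwise they would annihilate $\mathcal T$, whose rank is $y>m-l$. So $R_av\ne0$ for some $a\le l$, and $\phi(X)\ge\sigma_a\ge\sigma_l$. This finishes the proof if $l=j$.

Assume $l<j$, and let $Q$ consist of the first $l+1$ rows of $R$. It has rank at least $l$ everywhere, and rank $l+1$ outside a finite set. Euclid's algorithm over the field of rational functions on $X$ gives
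$$Qv=gf,$$
where $g\in S_\gamma$ and the vector $f$ depend rationally on $v$, and $f$ has no zero on $\mathbb P^1$ for generic $v$.

A generic form $h\in\sum_{i\le l+1}S_{\rho_{l+1}-\rho_i}f_i$ is nonzero and has no zero in common with $f_a$. The space $\mathcal Mv$ contains
$$g\,\big(f_aS_{\sigma_a-1}+hS_{\sigma_{l+1}-1}\big).$$
The two summands lie in $S_{D+k-1-\gamma}$, and their intersection consists of the multiples of $f_ah$ in that space. Therefore
$$\phi(X)\ge\min\{\sigma_a+\sigma_{l+1},\ D+k-\gamma\}.\tag{12}$$

Step IV shows that
$$\dim X\le yk-\gamma.\tag{13}$$
If $\phi(X)\ge D+k-\gamma$, then (13) gives $\Delta(X)\le-D$. By (10), this means $s\ge D+l\nu$, contrary to $s\le D$. So (12) yields $\phi(X)\ge\sigma_l+\sigma_{l+1}$, and (2) follows from (11).

IV) *Proof of (13).*

Fix a generic $v$ and change the coordinate on $\mathbb P^1$ so that $g$ has no zero at infinity. Differentiating $Qv=gf$ in a direction $\dot v\in\mathcal T$ gives
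$$Q\dot v=\dot gf+g\dot f.$$
Let $\theta$ be a root of $g$ of multiplicity $\mu$. We construct an $l\times m$ polynomial matrix $G$ with
$$\operatorname{rank}G(\theta)=l,\qquad G\mathcal T\equiv0\pmod{(z-\theta)^\mu}.\tag{14}$$

- If $Q(\theta)$ has rank $l$, then $\theta$ lies in a finite set independent of $v$. By genericity, $(z-\theta)^\mu$ divides $g$ for all nearby $v\in X$, so it divides $\dot g$. Take for $G$ any $l$ rows of $Q$ that are independent at $\theta$.
- If $Q(\theta)$ has rank $l+1$, choose $b$ with $f_b(\theta)\ne0$. Take the rows $f_bR_i-f_iR_b$ for $i\le l+1$, $i\ne b$. These combinations cancel the term $\dot gf$ and are independent at $\theta$.

Let $\hat{\mathcal T}$ be the $\mathbb C[z]$-module generated by $\mathcal T$. By (14), modulo $(z-\theta)^\mu$, some $l$ coordinates of every element of $\hat{\mathcal T}$ are fixed linear combinations of the other $m-l=y-1$ coordinates. So every $y\times y$ minor formed from elements of $\hat{\mathcal T}$ is divisible by $(z-\theta)^\mu$. This holds for each root, so every such minor is divisible by $g$.

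Take a reduced basis of $\hat{\mathcal T}$, with degrees $\kappa_1,\dots,\kappa_y$. It has a nonzero $y\times y$ minor of degree at most $\sum\kappa_i$, so $\gamma\le\sum\kappa_i$. The module is generated in degree less than $k$, so each $\kappa_i<k$. By (F1),
$$\dim X=\dim\mathcal T\le\sum_i(k-\kappa_i)\le yk-\gamma.$$
∎

### D. Proof of Theorem 2

I) *The annihilator of a limit signal.*

Let $\bar u$ be a limit signal of $u$, and let
$$M=\{\eta\in\mathbb R[z]^{1\times m}:\eta(\partial)\bar u=0\}.$$
By Theorem 1 and Lemma 1, $M$ contains no test row. Let the rows of $R$ be a reduced basis of $M$, with degrees $\rho_1\le\rho_2\le\cdots$. If there are fewer than $m$ rows, set the remaining $\rho_l$ equal to $\infty$. By (F1), the values of $H^{n+\epsilon}(\bar u)$ span a space of dimension
$$m(n+\epsilon)-\sum_{l=1}^m(n+\epsilon-\rho_l)_+.\tag{15}$$

The matrix $R$ has full row rank at infinity because it is reduced. Let $\theta\in\mathbb C$, and let $\alpha$ be a complex row with $\alpha R(\theta)=0$. Then $\xi_\alpha=\alpha R/(z-\theta)$ is polynomial, and $w_\alpha=\xi_\alpha(\partial)\bar u$ solves $\partial w=\theta w$.

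If $w_\alpha=0$, the real and imaginary parts of $\xi_\alpha$ lie in $M$. The rows of $R$ are independent over $\mathbb C(z)$, so $\alpha/(z-\theta)$ is then polynomial, which forces $\alpha=0$. Thus $\alpha\mapsto w_\alpha$ is an injective linear map into a space of dimension at most one. Consequently $R$, and every subset of its rows, loses at most one rank at each point.

II) *The inductive statement.*

We prove by induction on $j\le m$ that
$$\sum_{l=1}^j(d+\epsilon-\rho_l)_+\le\frac{j(d-\nu)}2\qquad\text{whenever }\nu\le d\le\min(n,j\nu).\tag{16}$$
Taking $j=m$ and $d=n$ in (16), and using (15) and Lemma 1, gives (3).

Fix $j$ and $d$. Put $D=d+\epsilon-1$ and $\sigma_l=(d+\epsilon-\rho_l)_+$. Suppose $1\le b<j$ and $b\nu\le d$. The induction hypothesis for $(b,b\nu)$ gives
$$\sum_{l\le b}\sigma_l\le b(d-b\nu)+\frac{b(b-1)\nu}2=bd-\frac{b(b+1)\nu}2.\tag{17}$$
This is also true for $b=0$.

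Let $a$ be the number of indices $l\le j$ with $\sigma_l>0$. We may assume $a\ge1$. Form $\mathcal M$ and $s$ as in Lemma 2 from the first $a$ rows of $R$.

A nonzero real $\eta\in\mathcal M$ satisfies $\deg\eta+1-\epsilon\le d\le n$ and is not a test row. So $r_\nu(\eta)\le d-1$. Real points are Zariski dense in $\mathcal M$, and hence $s\le d-1\le D$.

III) *The two cases.*

*Case $a\nu\le s$.* Then $a\nu<d\le j\nu$, so $a<j$. By (17), it suffices to show that
$$\frac{j(d-\nu)}2-ad+\frac{a(a+1)\nu}2\ge0.$$
The left side is affine in $d$. It equals $\nu(a-1)(j-a)/2$ at $d=a\nu$ and $\nu(j-a)(j-a-1)/2$ at $d=j\nu$. Both values are nonnegative.

*Case $s<a\nu$.* Lemma 2 gives an index $l\le a$. Since $\sigma_l>0$, inequality (2) implies $l\nu<d\le j\nu$, so $l<j$. If $l=a$, then $\sigma_{l+1}=0$, in agreement with the convention of the lemma. Thus $\sigma_l+\sigma_{l+1}\le d-l\nu$. The $\sigma_i$ are nonincreasing, so
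$$\sum_{i=l}^j\sigma_i\le\frac{(j-l+1)(d-l\nu)}2.$$
Adding (17) with $b=l-1$ gives
$$\sum_{i=1}^j\sigma_i\le\frac{(j-1)d-l(j\nu-d)}2\le\frac{j(d-\nu)}2.\tag{18}$$

For $j=1$ neither case can occur, so $a=0$. This starts the induction. ∎

### E. Proof of Theorem 3

Every limit signal $\bar u$ has, in each channel, the same spectral lines as $u$. Distinct exponentials are independent, so $\eta(\partial)\bar u=0$ if and only if $p_l$ divides $\eta_l$ for every $l$. By Theorem 1 and Lemma 1, we must show that no such nonzero $\eta$ satisfies (1).

i) Let $l$ be the largest index with $\eta_l\ne0$. Then $r_\nu(\eta)\le l\nu$, while $\deg\eta+1-\epsilon>\min(l\nu,n)$. So (1) fails.

ii) Let $e=\deg\eta\ge\rho$, and let $h_1,h_2$ span a space containing every $p_l$. Each $z^i\eta_l$ with $i<\nu$ is a combination of $h_1$ and $h_2$ with polynomial coefficients of degree less than $e-\rho+\nu$. Hence $r_\nu(\eta)\le2(e-\rho+\nu)$. If (1) held, then $e+1-\epsilon\le2(e-\rho+\nu)$, and so
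$$e+1-\epsilon\ge2(\rho-\nu-\epsilon)+2\ge2\lfloor n/2\rfloor+2>n.$$
This contradicts (1). ∎

### F. Proofs of the Corollaries

For Corollary 1, inequality (4) combines Theorems 2 and 3, with an even number of lines in each channel. Items i) and iii) follow directly from (4).

For ii), give the first channel exactly $\nu+\epsilon$ lines, including a constant if this number is odd. Give the second channel at least $n+\epsilon$ further lines. The input is SR by Theorem 3 i). Its annihilator has basis degrees $\deg p_1$ and $\deg p_2$, so (15) equals $n+\nu+2\epsilon$. This matches (3).

For Corollary 2, extend an admissible sequence of length $T$ periodically. For each plant, the periodic solution satisfies the rank condition over one period, and every other solution converges to it. So the periodic input is SR. Since $\delta(H^{n+1}(u))\le T$, Theorem 2 gives the lower bound.

Conversely, let $u$ be an SR multisine with $L$ lines. Every signal $\zeta x+\vartheta u$ satisfies a monic linear recurrence of order $n+L$. If it vanishes at the first $n+L$ instants, it vanishes identically, and PE forces $(\zeta,\vartheta)=0$. Hence $T^*\le n+L$. ∎

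### G. Proof That $N\ne18$ in Section IV-A

Use the notation of Appendix D with $j=\nu=3$ and $d=D=7$, so that $s\le6$. If (15) equals $18$, then $\sigma_1+\sigma_2+\sigma_3=6$.

In the first case of step III, (17) bounds this sum by $5$. In the second case with $l=2$, the middle term of (18) is also $5$. So $l=1$ and $\sigma_1+\sigma_2\le4$, which forces $\sigma_1=\sigma_2=\sigma_3=2$.

Now apply Lemma 2 with $1$ in place of $\nu$. If $\max_{\mathcal M}r_1\le2$, it gives $\sigma_l+\sigma_{l+1}\le3-l$ for some $l\le 3$, which is false. So a generic $\eta\in\mathcal M$ has three linearly independent entries. It also has no zero on $\mathbb P^1$, because vanishing at any given point imposes at least two linear conditions on $\mathcal M$.

By (F2), its kernel has basis degrees $\mu_1,\mu_2$ with $\mu_1+\mu_2=7$, and independence of the entries gives $\mu_1,\mu_2\ge1$. By (F1),
$$r_3(\eta)=9-(3-\mu_1)_+-(3-\mu_2)_+\ge7.$$
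This contradicts $s\le6$. ∎
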